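\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xs}{x^{\sharp}}
\newcommand{\Err}{\mathcal{E}(\lambda,\epsilon)}

\begin{document}
\title{Deterministic Lower Bounds for Weighted BPDN With Sign Matrices and Partially Known Support Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a condition on the Restricted Isometry Constant (RIC), Wang and Wang bounded the error of weighted Basis Pursuit De-Noising (BPDN) on $k$-sparse signals by a constant times $\sqrt{k}\lambda+\epsilon+\epsilon^2/(\sqrt{k}\lambda)$. Here $\lambda$ is the regularization parameter and $\epsilon$ bounds the noise. For typical Gaussian matrices the last term can be dropped. We show that it is attained, up to a constant and for all $\lambda\ge\epsilon/\sqrt m$, by \emph{every} $m\times n$ matrix with entries $\pm1/\sqrt m$ that meets their condition with $m=O(k\ln(n/k))$ rows, provided that $n/k$ is large and $k\ge\ln^4(n/k)$. For smaller $\lambda$, the worst-case error of these matrices is at least of order $\epsilon\sqrt{\ln(n/k)}$. Support information does not remove the effect. Where the last term dominates, one signal and one noise vector give the lower bound for all support estimates of size $O(k)$, all weights in $[0,1]$ and all minimizers. Under an upper isometry bound and explicit size conditions, we also obtain lower bounds for every partial Hadamard matrix and, for small $\lambda$, every partial Fourier matrix. The main tool is a Riesz-product construction of nonnegative vectors that a given matrix nearly annihilates.
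\end{abstract}

\section{Introduction}

Compressed sensing, see \cite{CT,FR}, asks for a sparse signal $\xh\in\R^n$ to be reconstructed from the data
\begin{equation}\label{model}
b=A\xh+z,\qquad \|z\|_2\le\epsilon,
\end{equation}
where $A\in\R^{m\times n}$ has far fewer rows than columns. When Partially Known Support Information (PKSI) is at hand in the form of a set $K\subseteq[n]=\{1,\dots,n\}$, it is common to put $\bm w_i=w\in[0,1]$ on $K$ and $\bm w_i=1$ elsewhere, and to solve
\begin{equation}\label{con}
\min_x\ \|x\|_{\bm w,1}\triangleq\sum_i\bm w_i|x_i|\quad\text{s.t.}\quad\|b-Ax\|_2\le\epsilon'.
\end{equation}
For the choice $\epsilon'=\epsilon$, recovery guarantees were given by Friedlander \emph{et al.} \cite{FMSY} and by Chen and Li \cite{CL}.

The unconstrained version of \eqref{con} is the weighted BPDN
\begin{equation}\label{bpdn}
\min_x\ \|x\|_{\bm w,1}+\frac1{2\lambda}\|b-Ax\|_2^2 .
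\end{equation}
It was analyzed stochastically by Lian \emph{et al.} \cite{Lian} and deterministically by Wang and Wang \cite{WW}. Let $\xh$ have support $E$, with $|E|=k$, $|K|=\rho k$ and $|E\cap K|=\alpha\rho k$. Put $\theta=w+(1-w)\sqrt{1+\rho-2\alpha\rho}$. Put $d=1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$ if $w<1$, and $d=1$ if $w=1$. Theorem 1 of \cite{WW} implies that if $t>d$ and the RIC obeys
\begin{equation}\label{ric}
\delta_{tk}\le\delta<\sqrt{\frac{t-d}{t-d+\theta^2}},
\end{equation}
then every solution $\xs$ of \eqref{bpdn} satisfies
\begin{equation}\label{ww}
\|\xs-\xh\|_2\lesssim\theta\sqrt k\,\lambda+\epsilon+\frac{\epsilon^2}{\sqrt k\,\lambda},
\end{equation}
with a constant depending on $t,\delta,\rho,\alpha,w$. This estimate leaves $\lambda$ and $\epsilon$ unrelated, and its last term is the price of choosing $\lambda$ too small. We ask whether that price is real for the matrices one actually uses.

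Earlier work does not settle this. The sharp RIC thresholds of Zhang \cite{Zhang} assume that $\lambda$ is large relative to the noise. The lower bounds of Bellec \cite{Bellec} for small $\lambda$ concern prediction under Gaussian noise. For \eqref{con} without weights, Wojtaszczyk \cite{Woj} used the $\ell_1$-quotient property to show that Gaussian matrices give error $O(\epsilon)$ even with $\epsilon'=0$. The corresponding upper bounds lose a factor $\sqrt{\ln(n/m)}$ for Bernoulli matrices \cite{DPW,KKR} and a polylogarithmic factor for partial Fourier matrices \cite{BA}. Experiments in \cite{KKR} suggest that the first loss is real. It is also known that matrices with bounded entries have a large quotient constant \cite{BA}. That alone says nothing about the Euclidean error: a square Hadamard matrix has a large quotient constant, yet \eqref{con} with $\epsilon'=0$ has error exactly $\|z\|_2$. We know of no lower bound on the Euclidean error in this regime that holds for each matrix of such a class.

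The contribution of this paper is a lower bound of that kind. Call $A$ a \emph{sign matrix} if its entries are $\pm1/\sqrt m$. Suppose that $n/k$ is large, $k\ge\ln^4(n/k)$ and $m=O(k\ln(n/k))$. We determine the order of the worst-case error of \eqref{bpdn} for every sign matrix satisfying \eqref{ric} and every $\lambda\ge\epsilon/\sqrt m$. It equals the right-hand side of \eqref{ww}, except that the first term disappears when $w=0$ and $E\subseteq K$. The last term remains even with perfect PKSI (Theorem \ref{thm3}). The underlying lower bound (Theorem \ref{thm1}) needs only an upper isometry bound and the size conditions \eqref{S} below. For small $\lambda$, one row of constant modulus that is orthogonal to the others is enough (Theorem \ref{thm2}). No randomness is assumed of $A$.

\section{Notations and Preliminaries}

We write $a_i$ for the columns of $A$, $e_i$ for the standard basis vectors and $\mathbf 1_S$ for the indicator vector of $S$. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The positive and negative parts of $u$ are $u_+$ and $u_-$, so that $u=u_+-u_-$. The symbol $\preceq$ denotes the positive semidefinite order.

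\begin{definition}
The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ with $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$. If $s$ is not an integer, $\delta_s$ means $\delta_{\lceil s\rceil}$.
\end{definition}

Our main lower bounds use only the following consequence of $\delta_s\le1$:
\begin{equation}\label{U}
\|Ax\|_2^2\le2\|x\|_2^2\quad\text{for all $s$-sparse }x.
\end{equation}
They also use these conditions on the integers $k,s,m,n$, where $L\triangleq\ln(n/s)$:
\begin{equation}\label{S}
1\le k\le s\le m,\qquad L\ge60,\qquad s\ge L^4,\qquad \frac ms\le\min\Big\{\frac k{L^2},\Big(\frac ns\Big)^{1/4}\Big\}.
\end{equation}
For a sign matrix $A$ we set
\[
\kappa=\frac{m}{n^2}\|A^TA\|_F^2 .
\]
Since $\tr AA^T=n$, we have $\kappa\ge1$, with equality exactly when the rows are orthogonal.

We need six lemmas. The first is standard; see \cite{NT} for part (b).

\begin{lemma}\label{lem1}
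Let $B=[c_1,\dots,c_N]\in\R^{m\times N}$ satisfy \eqref{U}, with $N\ge s$. For $u\in\R^m$ let $T(u)=\{i:\langle c_i,u\rangle^2>2\|u\|_2^2/s\}$.

(a) We have $|T(u)|<s$, and $\sum_{i\in S}\langle c_i,u\rangle^2\le2\lceil|S|/s\rceil\|u\|_2^2$ for every $S\subseteq[N]$. In particular $\|B\|_{2\to2}^2\le4N/s$.

(b) For every $x$ we have $\|Bx\|_2^2\le4\|x\|_2^2+4\|x\|_1^2/s$.
\end{lemma}

\begin{IEEEproof}
Any $s$ columns form a matrix of norm at most $\sqrt2$, which gives (a). For (b), sort the entries of $x$ by decreasing magnitude and cut them into blocks of length $s$. The $\ell_2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of the preceding block. Hence $\|Bx\|_2\le\sqrt2(\|x\|_2+\|x\|_1/\sqrt s)$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
If a sign matrix satisfies \eqref{U} and \eqref{S}, then $\kappa\le9m/(sL)$. In particular $sL\le9m$.
\end{lemma}

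\begin{IEEEproof}
Let $G=A^TA$ and $\phi(u)=n^{-2}\sum_{i,j}e^{uG_{ij}}$. For $0\le u\le L$ and a standard Gaussian vector $\xi\in\R^m$, put $x_i=n^{-1}\exp(\sqrt u\langle\xi,a_i\rangle-u/2)$. Then $\Ex x_ix_j=n^{-2}e^{uG_{ij}}$, so
\[
\Ex\|Ax\|_2^2=\phi'(u),\qquad\Ex\|x\|_1^2=\phi(u),\qquad\Ex\|x\|_2^2=e^u/n\le1/s .
\]
Lemma \ref{lem1}(b) gives $\phi'\le4(1+\phi)/s$ on $[0,L]$. As $\phi(0)=1$, it follows that $1+\phi(L)\le2e^{4L/s}$ and $\phi'(L)\le8e^{4L/s}/s\le9/s$. Every entrywise power of $G$ is positive semidefinite by the Schur product theorem. Therefore
\[
\phi'(L)=\sum_{p\ge0}\frac{L^p}{p!\,n^2}\sum_{i,j}(G_{ij})^{p+1}\ge\frac L{n^2}\sum_{i,j}(G_{ij})^2=\frac{L\kappa}m ,
\]
and the claim follows.
\end{IEEEproof}

The next lemma finds a large face of $\operatorname{conv}\{\pm a_i\}$ on which the average of the signed columns is short. Conditioning on a few random coordinates is a familiar device; see, e.g., \cite{RT}.

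\begin{lemma}\label{lem3}
Let a sign matrix $A$ satisfy \eqref{U} and \eqref{S}, and let $1\le q\le L/4$ be an integer. There is $r\in\R^m$ with $\|r\|_2=\sqrt{m/q}$ such that $g=A^Tr$ and $\Omega=\{i:|g_i|=1\}$ satisfy
\[
\|g\|_\infty\le1,\qquad|\Omega|\ge2^{-q-1}n,\qquad\Big\|\frac1{|\Omega|}\sum_{i\in\Omega}g_ia_i\Big\|_2^2\le\frac{48q\kappa}m .
\]
\end{lemma}

\begin{IEEEproof}
Draw row indices $\iota_1,\dots,\iota_q$ and signs $\sigma_1,\dots,\sigma_q$ independently and uniformly, and put $r=(\sqrt m/q)\sum_p\sigma_pe_{\iota_p}$. Each $g_i$ is an average of $q$ signs, so $|g_i|\le1$. Given the rows, $i\in\Omega$ with probability $\zeta=2^{1-q}$.

Let $f=|\Omega|/n$, $y=n^{-1}\sum_{i\in\Omega}g_ia_i$ and $G=A^TA$. Columns $i$ and $j$ agree in a random row with probability $(1+G_{ij})/2$. Hence
\[
\Ex\|y\|_2^2=\frac{\zeta^2}{2n^2}\sum_{i,j}G_{ij}\big[(1+G_{ij})^q-(1-G_{ij})^q\big]\le\frac{q\zeta^2}{n^2}\sum_{i,j}G_{ij}^2(1+|G_{ij}|)^{q-1}.
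\]
If $j\notin T(a_i)$, the last factor is at most $e^{q\sqrt{2/s}}\le2$. For each $i$, the terms with $j\in T(a_i)$ sum to at most $2^q$ by Lemma \ref{lem1}(a). Also $2^q\le n/m$ by \eqref{S}. Thus $\Ex\|y\|_2^2\le\zeta^2V$, where $V=3q\kappa/m$.

Let $\chi$ be the indicator of the event that the rows $\iota_p$ are distinct. Then $\Ex\chi\ge1-q^2/(2m)\ge3/4$, so
\[
\Ex\Big[f\chi-\frac\zeta4-\frac{\|y\|_2^2}{4\zeta V}\Big]\ge\frac\zeta4>0 .
\]
Fix an outcome for which the bracket is positive. Then $\chi=1$, so $\|r\|_2^2=m/q$. Moreover $f\ge\zeta/4$ and $\|y\|_2^2\le4\zeta Vf\le16Vf^2$, as required.
\end{IEEEproof}

The Garnaev--Gluskin theorem \cite{GG} provides a null vector $v$ of any $m\times N$ matrix with $\|v\|_2\gtrsim\min\{1,\sqrt{\ln(eN/m)/m}\}\|v\|_1$ when $N>m$. It gives no control over the signs of $v$. The following one-sided substitute is our main tool. Its proof uses Riesz products, as in the theory of lacunary series \cite{Zyg}, and a reweighting that caps leverage scores, an idea due to Cohen \emph{et al.} \cite{Cohen}.

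\begin{lemma}\label{lem4}
Let $B=[c_1,\dots,c_N]\in\R^{m\times N}$ satisfy \eqref{U}, and put $\bar c=N^{-1}\sum_ic_i$. Let $1\le k\le s\le m$ and $\ell\ge1$ satisfy
\begin{equation}\label{cond4}
k\ell\le m,\qquad s\ge121\ell^4,\qquad ks\ge16m\ell^2,\qquad N\ge32\ell^3e^{4\ell}m^2/s .
\end{equation}
Then there are a nonnegative vector $v\in\R^N$ and a set $E\subseteq[N]$ with $|E|=k$ such that
\[
\|v_E\|_1\ge\sqrt{k\ell/m},\qquad\|Bv\|_2\le3\|\bar c\|_2+4/\sqrt m .
\]
\end{lemma}

\begin{IEEEproof}
\textbf{Step 1} (reweighting). Let $\gamma=1/(m\ell)$. For $\omega\in[0,1]^N$ put
\[
\Sigma=\frac1N\sum_i\omega_ic_ic_i^T,\qquad M=(\Sigma+\gamma I)^{-1},\qquad\tau_i=c_i^TMc_i .
\]
The map $\omega\mapsto(2m/\max\{2m,\tau_i\})_i$ is continuous from $[0,1]^N$ to itself. Fix $\omega$ to be a fixed point, which exists by Brouwer's theorem. Then $\omega_i\tau_i\le2m$ for all $i$, with equality whenever $\omega_i<1$. Since $N^{-1}\sum_i\omega_i\tau_i=\tr(M\Sigma)\le m$, the set $Y=\{i:\omega_i=1\}$ has at least $N/2$ elements.

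Let $J$ be uniform on $Y$, and let $\mu$ and $\Gamma$ be the mean and covariance of $c_J$. Then $\Gamma\preceq\Ex c_Jc_J^T\preceq2\Sigma\preceq2M^{-1}$. Put $u_i=\omega_iMc_i$. Using $M\Sigma M\preceq M\preceq\gamma^{-1}I$, we obtain
\begin{equation}\label{facts}
\|u_i\|_2^2\le2m^2\ell,\qquad u_i^T\Gamma u_i\le\Ex\langle u_i,c_J\rangle^2\le4m,\qquad\Gamma^{1/2}M\Gamma^{1/2}\preceq2I .
\end{equation}

\textbf{Step 2} (construction). Let $J_1,\dots,J_k$ be independent copies of $J$, and let $\nu=\sqrt{\ell/(km)}$. Define
\[
\psi_{ip}=\nu\langle u_i,c_{J_p}-\mu\rangle,\qquad R_i=\prod_{p=1}^k(1-\psi_{ip}),\qquad H_i=R_i-1+\sum_{p=1}^k\psi_{ip},
\]
and
\[
v=\nu\sum_{p=1}^ke_{J_p}+\frac1NR_++k\nu\Big(\frac2N\mathbf 1_{[N]}-\frac1{|Y|}\mathbf 1_Y\Big).
\]
All three summands are nonnegative. Any set $E$ of size $k$ containing the $J_p$ therefore has $\|v_E\|_1\ge k\nu=\sqrt{k\ell/m}$.

The linear part of the product $R_i$ almost cancels the $k$ spikes, because $N^{-1}\sum_ic_iu_i^T=\Sigma M=I-\gamma M$. Indeed, writing $R_+=R+R_-$, we get
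\begin{equation}\label{dec}
Bv=(1+2k\nu)\bar c+\nu\gamma M\sum_{p=1}^k(c_{J_p}-\mu)+\frac1NBH+\frac1NBR_- .
\end{equation}
Here $k\nu\le1$. The second term on the right has mean square
\begin{equation}\label{t1}
k\nu^2\gamma^2\tr(M\Gamma M)\le\frac\ell m\,\gamma^2\cdot2\tr M\le2\ell\gamma=\frac2m .
\end{equation}

\textbf{Step 3} (higher-order terms). Let $G=B^TB$ and
\[
Z_{ij}=k\,\Ex\psi_{i1}\psi_{j1}=\frac\ell m\,u_i^T\Gamma u_j .
\]
Then $|G_{ij}|\le2$ by \eqref{U}, and $|Z_{ij}|\le4\ell$ by \eqref{facts}. The $\psi_{ip}$ are centered and independent for different $p$, so $\Ex H_iH_j=\sum_{p\ge2}\binom kp(Z_{ij}/k)^p$. Consequently
\begin{equation}\label{Hsum}
\Ex\Big\|\frac1NBH\Big\|_2^2\le\frac1{2N^2}\sum_{i,j}|G_{ij}|\,Z_{ij}^2\,e^{|Z_{ij}|}.
\end{equation}
With $y_i=M\Gamma u_i$ we have $Z_{ij}=(\ell/m)\omega_j\langle c_j,y_i\rangle$, and \eqref{facts} gives
\[
\|y_i\|_2^2\le\gamma^{-1}u_i^T\Gamma M\Gamma u_i\le2\gamma^{-1}u_i^T\Gamma u_i\le8m^2\ell .
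\]
Let $T_i=T(c_i)\cup T(y_i)$, a set of fewer than $2s$ elements. By Lemma \ref{lem1}(a), $\sum_{j\in T_i}Z_{ij}^2\le32\ell^3$. So the pairs with $j\in T_i$ contribute at most $32\ell^3e^{4\ell}/N\le1/m$ to \eqref{Hsum}.

For $j\notin T_i$ we have $|G_{ij}|\le2/\sqrt s$ and $Z_{ij}^2\le16\ell^3/s\le1$. The matrix $U=N^{-1}\sum_iu_iu_i^T$ satisfies $U\preceq M\Sigma M\preceq M$. Hence, by \eqref{facts},
\[
\frac1{N^2}\sum_{i,j}Z_{ij}^2=\frac{\ell^2}{m^2}\tr\big[(\Gamma^{1/2}U\Gamma^{1/2})^2\big]\le\frac{4\ell^2}m .
\]
These pairs contribute at most $4e\ell^2/(m\sqrt s)\le1/m$. Altogether,
\begin{equation}\label{t2}
\Ex\Big\|\frac1NBH\Big\|_2^2\le\frac2m .
\end{equation}

\textbf{Step 4} (negative part). If $R_i<0$, then $\psi_{ip}>1$ for some $p$. Since $\Ex(1-\psi_{ip})^2=1+Z_{ii}/k$, independence gives
\[
\Ex(R_i)_-^2\le k\,e^{4\ell}\,\Ex(\psi_{i1}-1)_+^2 .
\]
Conditions \eqref{cond4} and $s\le m$ imply $k\ge16\ell$. So $\nu|\langle u_i,\mu\rangle|\le2\sqrt{\ell/k}\le1/2$ by \eqref{facts}. For $j\notin T(u_i)$ we have $\nu^2\langle u_i,c_j\rangle^2\le4m\ell^2/(ks)\le1/4$. Thus $(\psi_{i1}-1)_+$ vanishes unless $J_1\in T(u_i)$, and it never exceeds $\nu|\langle u_i,c_{J_1}\rangle|$. Lemma \ref{lem1}(a) now yields
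\[
k\,\Ex(\psi_{i1}-1)_+^2\le\frac{2k\nu^2\|u_i\|_2^2}{|Y|}\le\frac{8m\ell^2}N .
\]
Using $\|B\|_{2\to2}^2\le4N/s$, we conclude that
\begin{equation}\label{t3}
\Ex\Big\|\frac1NBR_-\Big\|_2^2\le\frac{32m\ell^2e^{4\ell}}{sN}\le\frac1m .
\end{equation}

\textbf{Step 5}. By \eqref{dec}, \eqref{t1}, \eqref{t2} and \eqref{t3}, we have $\Ex\|Bv\|_2\le3\|\bar c\|_2+(2\sqrt2+1)/\sqrt m$. Some outcome therefore has the stated properties.
\end{IEEEproof}

The next lemma turns such a vector into a recovery error. In it the scalars may be real or complex, and $\langle x,y\rangle=\operatorname{Re}(x^*y)$.

\begin{lemma}\label{lem5}
Let $r\ne0$, and suppose that $g=A^*r$ satisfies $\|g\|_\infty\le1$. Let $\Omega=\{i:|g_i|=1\}$ and $E\subseteq\Omega$. Let $v$ be supported on $\Omega$ with $v_i=|v_i|g_i$, and let $\xh=-\Lambda g_E$ with $\Lambda\ge\|v\|_\infty$. Suppose that either

(a) $z=Av+\lambda r$ and $\xs$ solves \eqref{bpdn}, or

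(b) $z=Av+\epsilon'r/\|r\|_2$ and $\xs$ solves \eqref{con}.

\noindent Then, whatever $K$ and $w\in[0,1]$ are,
\[
\|\xs-\xh\|_2\ge\frac{\|v_E\|_1}{2\sqrt{|E\cup K|}} .
\]
\end{lemma}

\begin{IEEEproof}
Let $x^0=\xh+v$ and $\Phi(x)=\sum_i\varphi_i(x_i)$, where $\varphi_i(u)=\bm w_i|u|-\operatorname{Re}(\bar g_iu)$. We first show that $\Phi(\xs)\le\Phi(x^0)$.

In case (a), $b-Ax=\lambda r+A(x^0-x)$. The objective in \eqref{bpdn} thus equals $\Phi(x)+\|A(x-x^0)\|_2^2/(2\lambda)$ plus a constant, which gives the claim. In case (b), $x^0$ is feasible, so $\|\xs\|_{\bm w,1}\le\|x^0\|_{\bm w,1}$. Also
\[
\epsilon'\|r\|_2\ge\langle r,b-A\xs\rangle=\epsilon'\|r\|_2+\langle g,x^0-\xs\rangle ,
\]
so $\langle g,\xs\rangle\ge\langle g,x^0\rangle$. The claim follows again.

For $i\in E$ we have $\varphi_i(x^0_i)=\varphi_i(\xh_i)-(1+\bm w_i)|v_i|$. For $i\notin E$ we have $\varphi_i(x^0_i)\le0=\varphi_i(\xh_i)$. Hence $\Phi(x^0)\le\Phi(\xh)-\|v_E\|_1$. On the other hand, every $\varphi_i$ is $2$-Lipschitz, and $\varphi_i\ge0=\varphi_i(\xh_i)$ for $i\notin E\cup K$. Hence $\Phi(\xs)\ge\Phi(\xh)-2\|(\xs-\xh)_{E\cup K}\|_1$. Combine the three inequalities and apply Cauchy--Schwarz.
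\end{IEEEproof}

Finally, fix $\rho,\alpha,w$ such that $\rho k$ and $\alpha\rho k\le k$ are integers. Let $\Err$ be the supremum of $\|\xs-\xh\|_2$ over:
\begin{itemize}
\item all $\xh$ with a support $E$ of size $k$;
\item all $K$ with $|K|=\rho k$ and $|E\cap K|=\alpha\rho k$;
\item all $\|z\|_2\le\epsilon$ and all solutions $\xs$ of \eqref{bpdn}.
\end{itemize}
Put
\[
\vartheta=\sqrt{1-\alpha\rho+w^2\alpha\rho},\qquad Q=\sup\{\|y\|_2:\|A^Ty\|_\infty\le1\}\in(0,\infty].
\]
Note that $\|\bm w_E\|_2=\vartheta\sqrt k$ and $\vartheta\le\min\{1,\theta\}$. The following bounds use known arguments: the upper one adds the quotient idea of \cite{Woj} to the proof in \cite{WW}, and the bias bound is in the spirit of \cite{Bellec}.

\begin{lemma}\label{lem6}
Let $n\ge(t+\rho+1)k$, $t>d$ and $\epsilon,\lambda>0$, and let $A\in\R^{m\times n}$ satisfy \eqref{ric}. Then
\[
\frac12\max\{\vartheta\sqrt k\lambda,\epsilon\}\le\Err\le C\Big(\vartheta\sqrt k\lambda+\epsilon+\frac1{\sqrt k}\min\Big\{\frac{\epsilon^2}\lambda,Q\epsilon\Big\}\Big),
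\]
where $C$ depends only on $t,\delta,\rho,\alpha,w$.
\end{lemma}

\begin{IEEEproof}
Let $h=\xs-\xh$ and $\Delta=\|h_{E^c}\|_{\bm w,1}-\|h_E\|_{\bm w,1}$. Let $F$ index the $dk$ largest entries of $h$ in magnitude. As in \cite{FMSY,WW},
\[
\Delta=\|h_{E^c}\|_1-w\|h_E\|_1-(1-w)\|h_{E\triangle K}\|_1\ge\|h_{F^c}\|_1-\theta\sqrt k\|h_F\|_2 .
\]
By \cite[Lemma 2]{WW}, the bound $\delta_{tk}\le\delta<1$ implies
\[
\|h_F\|_2\le\frac{2\|Ah\|_2}{(1-\delta)\sqrt{1+\delta}}+\frac{\delta}{\sqrt{1-\delta^2}}\,\frac{\|h_{F^c}\|_1}{\sqrt{(t-d)k}} .
\]
Condition \eqref{ric} says that $\theta\delta<\sqrt{(1-\delta^2)(t-d)}$. So these two inequalities bound both $\|h_{F^c}\|_1/\sqrt k$ and $\|h_F\|_2$ by a multiple of $\|Ah\|_2+\Delta_+/\sqrt k$. Since $\|h_{F^c}\|_2^2\le\|h_{F^c}\|_1\|h_F\|_2/\sqrt k$, we get
\begin{equation}\label{nsp}
\|h\|_2\le C_1\big(\|Ah\|_2+\Delta_+/\sqrt k\big).
\end{equation}

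Let $y=(b-A\xs)/\lambda$, so that $Ah=z-\lambda y$. By optimality, $A^Ty$ is a subgradient of $\|\cdot\|_{\bm w,1}$ at $\xs$. Hence $\|y\|_2\le Q$ and $\Delta\le\|\xs\|_{\bm w,1}-\|\xh\|_{\bm w,1}\le\langle y,Ah\rangle$. This gives
\begin{equation}\label{two}
\Delta\le\epsilon\|y\|_2-\lambda\|y\|_2^2\le\min\Big\{\frac{\epsilon^2}\lambda,Q\epsilon\Big\},\qquad\|Ah\|_2^2\le\epsilon\|Ah\|_2-\lambda\Delta .
\end{equation}
If $\Delta\ge0$, then $\|Ah\|_2\le\epsilon$. If $\Delta<0$, then $-\Delta\le\vartheta\sqrt k\|h\|_2\le C_1\vartheta\sqrt k\|Ah\|_2$, so $\|Ah\|_2\le\epsilon+C_1\vartheta\sqrt k\lambda$. In both cases \eqref{nsp} gives the upper bound.

For $i\in E$, the signals $\epsilon\mathbf 1_E\pm(\epsilon/2)e_i$ with noise $\mp(\epsilon/2)a_i$ produce the same data. Thus $\Err\ge\epsilon/2$. Next take $z=0$ and $\xh=\sqrt k\lambda\mathbf 1_E$. We may assume $\vartheta>0$ and $\|h\|_2<\sqrt k\lambda$. Then $\xs$ is positive on $E$, so $(A^Ty)_E=\bm w_E$ and $\|Ah\|_2^2=\lambda^2\|y\|_2^2\ge\vartheta^2k\lambda^2/2$. By \eqref{two} with zero noise, $\|Ah\|_2^2\le\lambda\vartheta\sqrt k\|h\|_2$. Hence $\|h\|_2\ge\vartheta\sqrt k\lambda/2$.
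\end{IEEEproof}

\section{Main Results}

We can now state the lower bounds and the resulting order of the error.

\begin{theorem}\label{thm1}
Let $A$ be any sign matrix satisfying \eqref{U} and \eqref{S}. Let $\epsilon>0$ and $\rho\ge0$.

(i) Suppose that $0<\lambda\le\epsilon\sqrt{L/(20m)}$. There are a signal $\xh$ with exactly $k$ nonzero entries and a noise vector with $\|z\|_2\le\epsilon$ such that, for every $K$ with $|K|\le\rho k$, every $w\in[0,1]$ and every solution $\xs$ of \eqref{bpdn},
\begin{equation}\label{main}
\|\xs-\xh\|_2\ge\frac1{1000}\sqrt{\frac L{(1+\rho)\kappa}}\ \min\Big\{\epsilon,\frac{\epsilon^2}{\sqrt m\,\lambda}\Big\}.
\end{equation}

(ii) Suppose that $0\le\epsilon'<\epsilon$. The same statement holds for the solutions of \eqref{con}, with the minimum in \eqref{main} replaced by $\epsilon-\epsilon'$.

In both parts $\xh$ may be multiplied by any factor larger than $1$. Moreover, $1\le\kappa\le9m/(sL)$.
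\end{theorem}

\begin{theorem}\label{thm2}
Let $A$ be a real or complex matrix, with signals and noise over the same field. Assume \eqref{U}, \eqref{S} and $kL\le m$. Suppose that some row of $A$ has all its entries of modulus $1/\sqrt m$ and is orthogonal to the other rows. Then Theorem \ref{thm1}(i) for $0<\lambda\le\epsilon/(2\sqrt m)$, and Theorem \ref{thm1}(ii), hold with $\kappa$ replaced by $1$.
\end{theorem}

\begin{theorem}\label{thm3}
Fix $\rho,\alpha,w$, a number $t>d$, a number $\delta$ as in \eqref{ric}, and $D\ge1$. Let $n/k$ be sufficiently large in terms of these parameters, and let
\[
k\ge\ln^4(n/k),\qquad m\le Dk\ln(n/k).
\]
Then every sign matrix with $\delta_{tk}\le\delta$ satisfies, for all $\epsilon>0$,
\begin{align}
\Err&\asymp\vartheta\sqrt k\,\lambda+\epsilon+\frac{\epsilon^2}{\sqrt k\,\lambda}&&\text{if }\lambda\ge\epsilon/\sqrt m,\label{order1}\\
\Err&\gtrsim\epsilon\sqrt{\ln(n/k)}&&\text{if }0<\lambda<\epsilon/\sqrt m.\label{order2}
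\end{align}
If in addition $AA^T\succeq\frac n{Dm}I$, then \eqref{order2} holds with $\asymp$. The implied constants depend only on the fixed parameters.
\end{theorem}

\begin{remark}[\textbf{Matrix Class}]
The hypotheses of Theorem \ref{thm3}, including the last one, hold with high probability for Bernoulli matrices of the stated sizes when $m=\lfloor Dk\ln(n/k)\rfloor$ and $D$ is large \cite[Ch.~9]{FR}. The theorem shows that no choice of signs within these hypotheses does better.

Theorem \ref{thm1} also allows more rows. In general $\sqrt{L/\kappa}\ge(L/3)\sqrt{s/m}$, which is unbounded whenever $m=o(sL^2)$. For any set of distinct rows of a Hadamard matrix, $\kappa=1$.

Subject to its isometry and size conditions, Theorem \ref{thm2} covers every partial Fourier matrix with distinct frequencies. It also covers every partial cosine transform that includes the constant row. Brugiapaglia and Adcock \cite{BA} bounded the error of \eqref{con} for random partial Fourier matrices with a polylogarithmic factor in front of $\epsilon-\epsilon'$, and asked why $\epsilon'=0$ performs so well numerically. Theorem \ref{thm2} shows that this factor is at least of order $\sqrt L$. An explanation must therefore use more about the noise than its Euclidean norm.
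\end{remark}

\begin{remark}[\textbf{Error Estimate}]
Theorem \ref{thm3} describes three regimes.

\textbf{Case 1)}: $\lambda\ge\epsilon/\sqrt k$. The error is of order $\vartheta\sqrt k\lambda+\epsilon$. The first term is absent exactly when $w=0$ and $E\subseteq K$.

\textbf{Case 2)}: $\epsilon/\sqrt m\le\lambda<\epsilon/\sqrt k$. The error is of order $\epsilon^2/(\sqrt k\lambda)$, even if $K=E$ and $w=0$. The last term of \eqref{ww} is thus attained throughout this range.

\textbf{Case 3)}: $\lambda<\epsilon/\sqrt m$. The error stays at least of order $\epsilon\sqrt{\ln(n/k)}$. For well-conditioned $AA^T$ it is of exactly this order, and \eqref{ww} overestimates it as $\lambda\to0$.

When $\vartheta>0$ and $n/k\to\infty$, the scale $\lambda\asymp\epsilon/\sqrt k$ singled out in \cite{WW} is therefore the only one that gives worst-case error $O(\epsilon)$.
\end{remark}

\begin{remark}[\textbf{Gaussian Matrices}]
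Take $A$ with independent $N(0,1/m)$ entries, where $m=\lfloor Dk\ln(n/k)\rfloor$ and both $D$ and $n/k$ are large. With high probability, \eqref{ric} holds and $Q\lesssim\sqrt{m/\ln(en/m)}\lesssim\sqrt k$; see \cite{Woj} and \cite[Theorem 1]{KKR}. Lemma \ref{lem6} then gives $\Err\asymp\vartheta\sqrt k\lambda+\epsilon$ for all $\lambda>0$. So matrices of the same size that obey the same RIC bound can respond differently to a small $\lambda$.
\end{remark}

\begin{remark}[\textbf{Limitations}]
The numerical constants are crude, so the results concern orders of growth. The noise vector depends on $A$ and $\lambda$, and nothing is claimed about random noise. For Hadamard and Fourier matrices with $m$ much larger than $k\ln(n/k)$, a gap remains between our lower bounds and Lemma \ref{lem6}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
The bounds on $\kappa$ were proved in Section II. In part (i) let $q=\lceil4m\lambda^2/\epsilon^2\rceil$, so that $q\le L/5+1\le L/4$. In part (ii) let $q=1$. Take $r,g,\Omega$ from Lemma \ref{lem3}.

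We apply Lemma \ref{lem4} with $\ell=L/20\ge3$ to the matrix with columns $g_ia_i$, $i\in\Omega$, which inherits \eqref{U}. The first condition in \eqref{cond4} follows from $kL\le sL\le9m$, and the next two follow from \eqref{S}. For the last one, \eqref{S} gives $m^2/s\le ne^{-10\ell}$, while $|\Omega|\ge2^{-q-1}n\ge ne^{-3.5\ell}/2$. It is therefore enough that $e^{2.5\ell}\ge64\ell^3$, which holds for $\ell\ge3$.

Multiply the $i$th entry of the resulting vector by $g_i$ and extend by zero. This gives a vector $v^0$ supported on $\Omega$ with $v^0_i=|v^0_i|g_i$, and a set $E\subseteq\Omega$ of size $k$, such that
\begin{equation}\label{v0}
\|v^0_E\|_1\ge\sqrt{\frac{kL}{20m}},\qquad\|Av^0\|_2\le3\sqrt{\frac{48q\kappa}m}+\frac4{\sqrt m}\le25\sqrt{\frac{q\kappa}m}.
\end{equation}
Let $\eta=\epsilon/2$ in part (i) and $\eta=\epsilon-\epsilon'$ in part (ii). Put $v=(\eta/25)\sqrt{m/(q\kappa)}\,v^0$, so that $\|Av\|_2\le\eta$. Choose $\xh$ and $z$ as in Lemma \ref{lem5}, with any $\Lambda\ge\|v\|_\infty$. In part (i) we have $\lambda\|r\|_2=\lambda\sqrt{m/q}\le\epsilon/2$, so $\|z\|_2\le\epsilon$ in both parts. Neither $\xh$ nor $z$ depends on $K$ or $w$.

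Since $|E\cup K|\le(1+\rho)k$, Lemma \ref{lem5} yields
\[
\|\xs-\xh\|_2\ge\frac\eta{50}\sqrt{\frac L{20(1+\rho)q\kappa}} .
\]
This proves (ii). Part (i) follows because $q\le5\max\{1,m\lambda^2/\epsilon^2\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
Let the distinguished row be the first. Put $r=\sqrt m\,e_1$ and $g=A^*r$. Then $|g_i|=1$ for all $i$, and orthogonality gives
\[
\frac1n\sum_ig_ia_i=\frac1nAA^*r=\frac{e_1}{\sqrt m}.
\]
Regard the vectors $g_ia_i$ as elements of $\R^{2m}$, padding with zeros in the real case. Apply Lemma \ref{lem4} with $2m$ rows, $N=n$ and $\ell=L/20$. The first three conditions in \eqref{cond4} follow from $kL\le m$ and \eqref{S}. The last follows from $m^2/s\le ne^{-10\ell}$ and $e^{6\ell}\ge128\ell^3$.

Multiplying the $i$th entry of the resulting vector by $\sqrt2\,g_i$ gives $v^0$ with $\|v^0_E\|_1\ge\sqrt{kL/(20m)}$ and $\|Av^0\|_2\le9/\sqrt m$. Thus the bounds \eqref{v0} hold with $q$ and $\kappa$ replaced by $1$. In part (i), $\lambda\|r\|_2\le\epsilon/2$ by assumption. The rest of the preceding proof applies unchanged.
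\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm3}]
Let $s=\lceil tk\rceil$. Since $\delta_s<1$, we have \eqref{U} and $s\le m$. For large $n/k$,
\[
\tfrac12\ln(n/k)\le L\le\ln(n/k),\qquad s\ge k\ge L^4,\qquad m/s\le2DL ,
\]
and \eqref{S} follows. Lemma \ref{lem2} gives $\kappa\le18D$ and $kL/9\le m\le2DkL$.

Apply Theorem \ref{thm1}(i), choosing $K$ to have the prescribed size and overlap with the support of $\xh$. For $\lambda\le\epsilon\sqrt{L/(20m)}$ we obtain
\begin{equation}\label{last}
\Err\gtrsim\min\Big\{\epsilon\sqrt{\frac mk},\frac{\epsilon^2}{\sqrt k\,\lambda}\Big\}.
\end{equation}
For larger $\lambda$ the right-hand side is at most $\sqrt{40D}\,\epsilon$, so \eqref{last} holds by Lemma \ref{lem6}. Together with both bounds of Lemma \ref{lem6}, this proves \eqref{order1} and \eqref{order2}.

Finally, suppose that $AA^T\succeq\frac n{Dm}I$. Then $\|y\|_2^2\le(Dm/n)\|A^Ty\|_2^2\le Dm\|A^Ty\|_\infty^2$, so $Q\le\sqrt{Dm}$. For $\lambda<\epsilon/\sqrt m$, Lemma \ref{lem6} gives $\Err\lesssim\epsilon\sqrt{m/k}\lesssim\epsilon\sqrt{\ln(n/k)}$.
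\end{IEEEproof}

\section{Conclusion}

We have shown that the term $\epsilon^2/(\sqrt k\lambda)$ in the deterministic analysis of weighted BPDN reflects the true behavior of the method. For $\lambda\ge\epsilon/\sqrt m$, large $n/k$ and $k\ge\ln^4(n/k)$, it is attained by every sign matrix that meets the RIC condition with $O(k\ln(n/k))$ rows, however accurate the support information is. It remains open whether the factor $\kappa$ can be removed from Theorem \ref{thm1}, and what happens when the entries are bounded but not of constant modulus.

\end{document}
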